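\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\itN}{\mathcal{N}}
\newcommand{\convprob}{\stackrel{p}{\longrightarrow}}
\newcommand{\convdist}{\stackrel{D}{\longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}

\title{An optimal estimator of the case fatality rate\\ when the delay distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
While an epidemic is in progress, the case fatality rate must be corrected for deaths that have not yet happened. Álvarez, Fragalá and Valdora gave a correction that allows the risk of death to change daily. They proved consistency and asymptotic normality when the distribution $F$ of the delay from confirmation to death is known.

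Here $F$ is unknown and the epidemic curve is arbitrary. We study an estimator with no tuning parameter and bound its bias and mean absolute error in finite samples. It is consistent with no condition on the growth of the epidemic or the tail of $F$, and it attains the minimax rate for every epidemic curve and every bound on that tail. We give a necessary and sufficient condition for its asymptotic normality. Under this condition it is efficient, and confidence intervals computed from the data alone are asymptotically valid.

For delays with exponential tails, ignorance of $F$ costs nothing asymptotically under subexponential growth. It adds an explicit term to the variance under moderate exponential growth. When the growth rate exceeds the decay rate of the tail, the square-root rate is lost and the limit laws are not normal.
\end{abstract}

\section{Introduction}

The severity of a new disease has to be judged while many patients are still ill. The usual measure is the case fatality rate $cfr(t)$, the probability that a person drawn at random from the cases confirmed by day $t$ eventually dies of the disease. The ratio of deaths to cases on day $t$ is too small, since some of these deaths lie in the future.

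Garske et al.\ (2009) and Nishiura et al.\ (2009) correct this ratio with the distribution $F$ of the delay from confirmation to death. Corrections of their type are biased when the risk of death changes; see Goldwasser (2026) for a recent analysis. Álvarez, Fragalá and Valdora (2021) remove this bias by correcting each day of confirmation separately. Their main theorem gives consistency and asymptotic normality when the delay distributions are known. In applications they assume a common $F$ and estimate it from older cases. The theorem does not cover that procedure. In the simulations of their revised version, its nominal $95\%$ intervals have coverage as low as $52\%$ on day 75 and $72\%$ on day 200.

Estimating $F$ is a right truncation problem. Its classical solution is the product-limit estimator of Lynden-Bell (1971), read in reversed time as in Lagakos et al.\ (1988). Lawless (1994) uses it to predict unreported events, with variance formulas that account for the estimation of $F$. Actuaries know the same calculation as the chain ladder, and Lee and Lim (2019) apply run-off triangles to fatality rates. Large sample theory for random truncation is given by Woodroofe (1985), Keiding and Gill (1990), He and Yang (1998) and Stute and Wang (2008). There the truncation time has a fixed law, and square-root limit theorems are obtained under integrability conditions. Lai and Ying (1991) allow different truncation laws whose average converges. Engler and Lindskog (2023) treat a run-off triangle of fixed size with large counts. An epidemic need not fit these settings: the triangle grows, each day brings a new unknown risk, and the case counts need not settle to any shape.

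In this work we extend the theorem of Álvarez et al.\ to an unknown $F$ and an arbitrary epidemic curve, and show that the extension is sharp. One number $\omega$ gives the order of the error of our estimator, and no estimator has a smaller order. A second number $\Lambda$ decides whether the error is asymptotically normal. When it is, the variance is the smallest possible and can be estimated.

The ingredients of the estimator are known. It uses the product-limit estimator with one added to each risk set, a modification that appears in Stute and Wang (2008) and parallels the correction of Chapman (1951) in capture--recapture. The proofs use the reversed-time martingale of the truncation literature and a product formula of the kind found by He and Yang (1998). The lower bound on the rate is a two-point argument in the spirit of Donoho and Liu (1991). Our contribution consists of Theorems \ref{t1}--\ref{t3} and their consequences in Section \ref{sec:scen}. All proofs are in the Appendix.

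\section{Proposed estimator}

\subsection{Main definitions and notation}

On day $d$ a non-random number $c_d\ge0$ of cases is confirmed, and $r_t=\sum_{d\le t}c_d$. Let $F$ be a distribution function on $\{0,1,\dots\}$, with masses $f_k$ and tail $\bar F=1-F$. The $i$-th case of day $d$ dies $T_{d,i}$ days after confirmation, with $T_{d,i}=\infty$ for survivors. These variables are independent, and
$$\prob(T_{d,i}=k)=p_df_k,\qquad \prob(T_{d,i}=\infty)=1-p_d .$$
On day $t$ the value of $T_{d,i}$ is seen only if $T_{d,i}\le t-d$. Both $F$ and the $p_d$ are unknown. We use the following quantities, omitting their dependence on $t$.
\begin{itemize}
\item $m_k=\sum_{d\le t-k}c_dp_d$ is the expected final number of deaths among cases followed for at least $k$ days. It is $0$ for $k>t$. We write $m=m_0$ and assume $m>0$.
\item $Y_d$ is the number of cases of day $d$ who have died by day $t$.
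\item $A_k$ is the number of cases with $d\le t-k$ and $T_{d,i}\le k$.
\item $X_k$ is the number of cases with $d\le t-k$ and $T_{d,i}=k$, and $B_k=A_k-X_k$.
\end{itemize}
The target is $cfr(t)=m/r_t$. For known $F$, the estimator of Álvarez et al.\ and its variance are
$$CFR(t)=\frac1{r_t}\sum_{d=0}^t\frac{Y_d}{F(t-d)},\qquad
\var(CFR(t))=\frac1{r_t^2}\sum_{d=0}^tc_dp_d\Big(\frac1{F(t-d)}-p_d\Big).$$

With the convention $1/0=\infty$, define $\omega\in(0,1]$ by
\begin{equation}\label{omega}
\omega=\sum_{k\ge0}f_k\min\Big\{1,\frac1{\omega m_k}\Big\}.
\end{equation}
There is exactly one solution, because the right side is continuous, nonincreasing in $\omega$, and tends to $1$ as $\omega\downarrow0$. Put
$$u_k=\min\Big\{1,\frac1{\omega m_k}\Big\},\qquad \Lambda=\frac1\omega\sum_{k\ge0}f_ku_k^2,\qquad L=\max\{k:\omega m_k\ge1\}.$$
The last number is used only when $\omega<1$, and then it exists. To interpret $\Lambda$, note that one death with a long delay $k$ changes the estimator below by a proportion of about $1/m_k$. So $\Lambda$ is small when the error is made of many small contributions.

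\subsection{A nearly unbiased estimator for $\boldsymbol{cfr(t)}$}

For $0\le n\le t$ define
\begin{equation}\label{est}
\hat F(n)=\prod_{k=n+1}^t\frac{B_k+1}{A_k+1},\qquad
\hat D=\sum_{d=0}^t\frac{Y_d}{\hat F(t-d)},\qquad CFR_*(t)=\frac{\hat D}{r_t}.
\end{equation}
This estimator is defined for every sample, from day $0$ onwards.

Limits are taken as $t\to\infty$. The $c_d$, the $p_d$ and $F$ are allowed to change with $t$. When they do not, we speak of a \emph{fixed epidemic}. We keep the labels of Álvarez et al.\ for two assumptions, in which $\delta$ and $S$ are constants:
$$\textbf{A1}:\ F(0)\ge\delta>0,\qquad\qquad \textbf{A3}:\ p_d\le S<1\ \text{ for all } d .$$
Their assumption \textbf{A2}, that $\inf_dp_d>0$, is not needed in our limit theorems.

\begin{theorem}\label{t1}
Let $F(0)>0$. For every $t$, $(c_d)$ and $(p_d)$,

\smallskip
\noindent$(i)$ $\displaystyle 0\le1-\frac{\esp(CFR_*(t))}{cfr(t)}\le\sum_{k\ge1}f_k\,e^{-F(0)m_k}$,

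\smallskip
\noindent$(ii)$ $\displaystyle \esp\left|\frac{CFR_*(t)}{cfr(t)}-1\right|\le\frac{8\,\omega}{F(0)}$.

\smallskip
\noindent$(iii)$ In a fixed epidemic, $m\to\infty$ implies $\omega\to0$, and $r_t\to\infty$ implies $CFR_*(t)-cfr(t)\convprob0$.
\end{theorem}

Thus consistency holds under the hypotheses that Álvarez et al.\ use for known $F$.

Exact unbiasedness is impossible when $t\ge1$ and $c_t\ge1$, even if it is known that $F(1)=1$. Indeed, the mean of any estimator is then a polynomial in $(p_0,\dots,p_t,f_0)$. Unbiasedness on an open set would extend to $p_0=\dots=p_{t-1}=0$, where the law of the data depends only on $p_tf_0$.

For the limit distribution, let $g_k=1/F(k-1)-1/F(k)$ for $k\ge1$, and
\begin{equation}\label{sigma}
\sigma^2=\var(CFR(t))+\frac1{r_t^2}\sum_{k=1}^Lg_k\frac{(m-m_k)^2}{m_k}.
\end{equation}
The second term is the price of estimating $F$. To estimate $\sigma^2$, put $\hat m_k=(A_k+1)/\hat F(k)$. Let $Z_d=Y_d(c_d-Y_d)/(c_d-1)$ if $c_d\ge2$, and $Z_d=Y_d$ otherwise. Define
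\begin{equation}\label{sigmahat}
\hat\sigma^2=\frac1{r_t^2}\left[\sum_{d=0}^t\frac{Z_d}{\hat F(t-d)^2}
+\sum_{k=1}^t\frac{X_k}{\hat F(k)\hat F(k-1)}\Big(\frac{\hat m_0}{\hat m_k}-1\Big)^2\right].
\end{equation}

\begin{theorem}\label{t2}
Assume \textbf{A1}, \textbf{A3} and $\omega\to0$.

\smallskip
\noindent$(i)$ If $\Lambda\to0$, then $\sigma\asymp\omega\,cfr(t)$ and
$$\frac{CFR_*(t)-cfr(t)}{\sigma}\convdist\itN(0,1).$$
$(ii)$ Conversely, if $(CFR_*(t)-cfr(t))/\tau_t\convdist\itN(0,1)$ for some constants $\tau_t>0$, then $\Lambda\to0$.

\smallskip
\noindent$(iii)$ If $\Lambda\to0$, then
$$\frac{\hat\sigma^2}{\sigma^2}=1+\frac{1}{r_t^2\sigma^2}\sum_{d\le t:\,c_d=1}p_d^2+o_p(1).$$
\end{theorem}

When $\Lambda\to0$, the interval
$$CFR_*(t)\pm z_{1-\alpha/2}\,\hat\sigma$$
therefore has asymptotic coverage at least $1-\alpha$. Since $r_t^2\sigma^2\ge(1-S)m$, the coverage tends to exactly $1-\alpha$ if days with a single case account for a vanishing share of $m$. The interval does not use $F$, $\omega$ or $L$, and it needs no smoothness of $p_d$.

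\subsection{Optimality}

We call $\ell$ a \emph{loss} if $\ell(x)$ is a bounded, nonnegative, lower semicontinuous and nondecreasing function of $|x|$.

\begin{theorem}\label{t3}
$(i)$ Let $(p,F)$ satisfy \textbf{A3}, and let $0<\eta\le\sqrt{(1-S)/2}$. Put $p_d'=(1-\eta\omega)p_d$. There is a distribution function $F'\ge F$ with the following property. Under at least one of $(p,F)$ and $(p',F')$, any given estimator misses the case fatality rate by at least $\eta\,\omega\,cfr(t)/2$ with probability at least $1/4$. Here $\omega$ and $cfr(t)$ are those of $(p,F)$.

\smallskip
\noindent$(ii)$ Let $0<I<S<1$, and let $G$ be a delay distribution with $G(0)>0$. Let $\mathcal P$ consist of all $(p,F)$ with $I\le p_d\le S$ and $F\ge G$. Let $\omega_G$ solve \eqref{omega} with $G$ in place of $F$ and $r_{t-k}$ in place of $m_k$. For every $t$ and $(c_d)$,
$$\frac{\eta\,\omega_G}{8}\le\inf_{\tilde C}\sup_{\mathcal P}\esp\Big|\frac{\tilde C}{cfr(t)}-1\Big|
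\le\sup_{\mathcal P}\esp\Big|\frac{CFR_*(t)}{cfr(t)}-1\Big|\le\frac{8\,\omega_G}{I\,G(0)},$$
where $\tilde C$ ranges over all estimators and $\eta=\min\{1-I/S,\sqrt{(1-S)/2}\}$.

\smallskip
\noindent$(iii)$ Assume \textbf{A1}, \textbf{A3} and $\Lambda\to0$. For each $\theta\in\mathbb R$ and large $t$ there are parameters $(p^\theta,F^\theta)$, obtained by multiplying the $p_d$ and $f_k$ by factors that tend uniformly to $1$, with the following property. For every loss $\ell$ and all estimators $\tilde C_t$,
$$\sup_{J\subset\mathbb R\ \mathrm{finite}}\ \liminf_{t\to\infty}\ \max_{\theta\in J}\
\esp_\theta\,\ell\Big(\frac{\tilde C_t-cfr^\theta(t)}{\sigma}\Big)\ge\int\ell\,d\itN(0,1),$$
with equality for $\tilde C_t=CFR_*(t)$.
\end{theorem}

By $(i)$, the order $\omega$ cannot be improved near any parameter value, even if the ratios $p_d/p_{d'}$ are known. By $(ii)$, one estimator attains the minimax rate for all tail bounds $G$ at once. By $(iii)$, the variance \eqref{sigma} is optimal, including its constant.

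\subsection{Delay distributions that change with the day}

Álvarez et al.\ allow a different known $F_d$ on each day. Once the delays are unknown, some link between days is unavoidable, since otherwise the data depend on $(p_t,F_t)$ only through $p_tF_t(0)$. Similarly, if $F(0)=0$, the data do not depend on $p_t$ at all.

The two settings can be combined. In a fixed epidemic with $\inf_dF_d(0)\ge\delta$, suppose that $F_d$ is known on some days and equals an unknown $F$ on the others. Add $\sum Y_d/F_d(t-d)$ over the first group to $\hat D$ computed from the second, and divide by $r_t$. The first sum is unbiased with variance at most $r_t/\delta$, so Theorem \ref{t1} gives consistency as $r_t\to\infty$.

Suppose also that \textbf{A3} holds, that $m\to\infty$, and that the second group has either $\Lambda\to0$ or a bounded expected number of deaths. Then the combined estimator is asymptotically normal. Indeed, the groups are independent, and a group with bounded expected deaths contributes $O_p(1)$ to the numerator. Any other group contributes an asymptotically normal term with diverging variance, by Lindeberg's theorem or by Theorem \ref{t2}. When the second group is empty this is the theorem of Álvarez et al., with \textbf{A2} weakened to $m\to\infty$.

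\section{Epidemic scenarios}\label{sec:scen}

We now evaluate $\omega$ and $\Lambda$ in fixed epidemics. Write $M(t)=\sum_{d\le t}c_dp_d$, so that $m=M(t)$ and $m_k=M(t-k)$.

\begin{corollary}\label{cor}
Consider a fixed epidemic with \textbf{A1}, \textbf{A3} and $M(t)\to\infty$.

\smallskip
\noindent$(i)$ If $F$ has bounded support, then $\Lambda\to0$, whatever the epidemic curve.

\smallskip
\noindent$(ii)$ If $M(t+1)/M(t)\to e^\rho$ with $\rho\ge0$, and $\sum_kf_ke^{\lambda k}<\infty$ for some $\lambda>\rho$, then $\Lambda\to0$ and
$$\frac{r_t^2}{m}\big(\sigma^2-\var(CFR(t))\big)\longrightarrow4\sum_{k\ge1}g_k\sinh^2(\rho k/2).$$
$(iii)$ If $M(t)\asymp e^{\rho t}$ and $f_k\asymp e^{-\lambda k}$ with $\rho,\lambda>0$, then
$$\omega\asymp\begin{cases}m^{-1/2},&\rho<\lambda,\\ (m^{-1}\log m)^{1/2},&\rho=\lambda,\\ m^{-\lambda/(\lambda+\rho)},&\rho>\lambda,\end{cases}$$
and $\Lambda\to0$ if and only if $\rho\le\lambda$.

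\smallskip
\noindent$(iv)$ In $(iii)$, let $\rho>\lambda$, and suppose that $M(t)e^{-\rho t}$ and $f_ke^{\lambda k}$ converge. Put $k_t=\lfloor\rho t/(\rho+\lambda)\rfloor$. Then $m_{k_t}f_{k_t}\asymp1$, and along any subsequence on which it tends to $\mu$,
$$m_{k_t}\Big(\frac{CFR_*(t)}{cfr(t)}-1\Big)\convdist\sum_{j\in\mathbb Z}e^{\rho j}(N_j-\esp N_j),$$
where the $N_j$ are independent Poisson variables with means $\mu e^{-(\rho+\lambda)j}$.
\end{corollary}

Part $(i)$ does not require the bound on the support to be known. It also covers fatality within a fixed horizon, such as 28 days, for any $F$ with $F(0)>0$: one counts later deaths as survivals.

In $(ii)$ with $\rho=0$ we get $\sigma^2/\var(CFR(t))\to1$, so knowing $F$ would not shorten the interval. If $\rho>0$ and $F(0)<1$, this ratio stays above a constant larger than $1$. Apply Theorem \ref{t3}$(iii)$ with $\ell(x)=\ind\{|x|>z\}$. It shows that intervals of half-width $z_{1-\alpha/2}\sqrt{\var(CFR(t))}$ cannot keep their level near the true parameter, however they are centered.

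Exponential growth also affects the estimate $\hat F_{\mathrm{emp}}$ of Álvarez et al. This is the empirical law of the delays observed among cases confirmed by day $t-b$, for a fixed $b$ (their $t_{back}$). The number of delays equal to $k$ that enter it has mean $f_km_{\max(k,b)}$ and no larger variance. In $(ii)$ with $\rho>0$, it follows that $\hat F_{\mathrm{emp}}$ converges in probability to the law $F^\circ$ with masses proportional to $f_ke^{-\rho(k-b)_+}$. Their plug-in estimator, divided by $cfr(t)$, then converges in probability to
$$\sum_{n\ge0}(1-e^{-\rho})e^{-\rho n}\frac{F(n)}{F^\circ(n)}.$$
If $F(b)<1$, this is less than $1$, because $F^\circ\ge F$ and $F^\circ(0)>F(0)$. The gap is small when $F(b)$ is near $1$, but it does not shrink as cases accumulate.

\section{Concluding remarks}

The case fatality rate can be estimated consistently during an epidemic without knowing the delay distribution and without any model for the daily risks. The estimator \eqref{est} has the optimal order of error for every epidemic curve. Provided $\omega\to0$, it is asymptotically normal around $cfr(t)$ exactly when $\Lambda\to0$, and it is then efficient.

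Some limitations remain. The method needs the dates of confirmation and death of each deceased case, recorded without reporting delay. The unknown $F$ must be common to the days that are pooled, and the constants deteriorate as $F(0)\to0$. The condition $\Lambda\to0$ involves delays longer than any observed, so it cannot be checked from the data alone. When it fails we make no claim about the coverage of the normal interval. Finally, this work is theoretical, and coverage in small samples has not been studied.

\section*{Appendix}
\subsection*{A\quad Proofs}

We first recall three classical results.

\begin{theorem*}[Normal convergence criterion; Kallenberg, 2002, Theorem 5.15]
For each $t$ let the $\xi_{t,j}$ be independent, with $\max_j\prob(|\xi_{t,j}|>\varepsilon)\to0$ for all $\varepsilon>0$. If $\sum_j\xi_{t,j}\convdist\itN(b,c^2)$ with $c\ge0$, then $\sum_j\prob(|\xi_{t,j}|>\varepsilon)\to0$ for all $\varepsilon>0$, and $\sum_j\esp(\xi_{t,j};|\xi_{t,j}|\le1)\to b$.
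\end{theorem*}

\begin{theorem*}[Local asymptotic minimax bound; van der Vaart and Wellner, 1996, Theorem 3.11.5]
Suppose that under $P_{t,0}$ we have $\Delta_t\convdist\itN(0,1)$ and $\log(dP_{t,\theta}/dP_{t,0})=\theta\Delta_t-\theta^2/2+o_p(1)$ for each $\theta\in\mathbb R$. Suppose that $\phi_t(\theta)-\phi_t(0)\to\theta$. Then, for every loss $\ell$ and all statistics $\tilde\phi_t$,
$$\sup_{J\ \mathrm{finite}}\liminf_t\max_{\theta\in J}\esp_\theta\ell(\tilde\phi_t-\phi_t(\theta))\ge\int\ell\,d\itN(0,1).$$
\end{theorem*}

\begin{theorem*}[Hájek and Rényi, 1955]
If the $\xi_j$ are independent and centered and $0<b_1\le\dots\le b_n$, then
$\prob(\max_j|\xi_1+\dots+\xi_j|/b_j\ge\varepsilon)\le\varepsilon^{-2}\sum_j\var(\xi_j)/b_j^2$.
\end{theorem*}

\subsubsection*{Preliminaries}

Put $h_k=f_k/F(k)$ and $g_0=1/F(0)$. Then $g_k=h_k/F(k-1)$ for $k\ge1$, and $f_k\le g_k\le f_k/\delta^2$ for all $k\ge0$. For $K$ with $m_K>0$, let
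$$v_K=\sum_{k=0}^K\frac{f_k}{m_k},\qquad \kappa_K=\sum_{k=0}^K\frac{g_k}{m_k}\le\frac{v_K}{\delta^2}.$$
The sequence $u_k$ is nondecreasing and has mean $\omega$ under $F$. So $u_0\le\omega$, and $\omega\le\Lambda\le1$ by Jensen's inequality. If $\omega<1$, then $u_k=1/(\omega m_k)$ for $k\le L$ and $u_k=1$ for $k>L$. Hence
\begin{equation}\label{facts}
\frac1m\le\omega^2,\qquad \frac1{m_L}\le\omega,\qquad \omega^2=v_L+\omega\bar F(L),\qquad \bar F(L)\le\omega\Lambda\le\omega .
\end{equation}

\emph{Reversed time.} Let $\mathcal G_k$ be generated by the events $\{T_{d,i}\le j\}$ with $\min(k,t-d)\le j\le t-d$. Then $\mathcal G_t\subset\dots\subset\mathcal G_0$. The $Y_d$ are $\mathcal G_t$-measurable, $A_k$ is $\mathcal G_k$-measurable, and $X_k$ is $\mathcal G_{k-1}$-measurable for $1\le k\le t$. Given $\mathcal G_k$, each case counted in $A_k$ is known only to have $T_{d,i}\le k$. Therefore
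\begin{equation}\label{bin}
X_k\mid\mathcal G_k\sim \mathrm{Bin}(A_k,h_k),
\end{equation}
whatever the $p_d$. Also $\esp A_k=m_kF(k)$ and $\esp X_k=m_kf_k$. So the variables $U_k=X_k-h_kA_k$, for $k=t,\dots,1$, are martingale differences, uncorrelated with the $Y_d$, and
$$\esp U_k^2=g_km_kF(k-1)^2 .$$

We have $A_t=Y_0$ and $A_{k-1}=B_k+Y_{t-k+1}$. Downward induction on $k$ gives
\begin{equation}\label{tele}
\hat m_k=1+\sum_{d\le t-k}\frac{Y_d}{\hat F(t-d)},\qquad
\frac{A_0}{F(0)}=\sum_{d=0}^t\frac{Y_d}{F(t-d)}-\sum_{k=1}^t\frac{U_k}{F(k-1)} .
\end{equation}
Let $R_0=(A_0+1)/(mF(0))$ and $R_k=(1-h_k)(A_k+1)/(B_k+1)$ for $k\ge1$. Since $\hat D+1=\hat m_0$, for $0\le n\le K\le t$ we have
\begin{equation}\label{prod}
\frac{F(n)}{\hat F(n)}=\frac{F(K)}{\hat F(K)}\prod_{k=n+1}^KR_k,\qquad
\frac{\hat D+1}{m}=\frac{F(K)}{\hat F(K)}\prod_{k=0}^KR_k .
\end{equation}
Moreover,
\begin{equation}\label{late}
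\prob(\hat F(K)\ne1)\le\sum_{k>K}\esp X_k\le m_{K+1}\bar F(K).
\end{equation}
We shall use the identity
\begin{equation}\label{shift}
(1-h)\frac{a+1}{b+1}\,\prob(\mathrm{Bin}(a,1-h)=b)=\prob(\mathrm{Bin}(a+1,1-h)=b+1).
\end{equation}
Summing it over $b\ge0$ shows that $\esp(R_k\mid\mathcal G_k)\le1$ for $k\ge1$.

\emph{The linear term.} Fix $K$ with $m_K>0$. Let $a_k=(1/m_k-1/m)/F(k-1)$ for $1\le k\le K$, and $a_k=0$ otherwise. Put
$$Q=\frac{CFR(t)}{cfr(t)}-1,\qquad W_K=Q+\sum_{k=1}^Ka_kU_k .$$
The variance of $W_K$ is
$$s_K^2=\var(Q)+\sum_{k=1}^K\frac{g_k}{m_k}\Big(1-\frac{m_k}m\Big)^2,$$
so that $\sigma=cfr(t)\,s_L$. We have $\var(Q)\le g_0/m$, and $\var(Q)\ge(1-S)/m$ under \textbf{A3}. Using $1/x\le2(1-x)^2/x+2$ with $x=m_k/m$ for the lower bound, we get
\begin{equation}\label{s}
s_K^2\le\kappa_K,\qquad\text{and under \textbf{A3},}\quad s_K^2\ge(1-S)v_K/2 .
\end{equation}
Furthermore, $W_K=\sum_{d,i}\psi_{d,i}$ is a sum of independent centered variables. With $T=T_{d,i}$ and $n=t-d$, they are
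$$\psi_{d,i}=\frac1m\Big(\frac{\ind\{T\le n\}}{F(n)}-p_d\Big)+\sum_{k=1}^na_k\big(\ind\{T=k\}-h_k\ind\{T\le k\}\big).$$
Since $0\le a_kh_k\le g_k/m_k$,
\begin{equation}\label{psi}
\big|\psi_{d,i}-a_T\ind\{T\le n\}\big|\le\kappa_K .
\end{equation}

\begin{lemma}\label{l1}
Under \textbf{A1}, if $m_K>0$, then
\begin{align}
\esp\Big|\sum_{k=0}^K\log R_k-W_K\Big|&\le2\kappa_K+\sqrt{\frac{\kappa_K}{\delta m_K}}+\frac1\delta\sqrt{\frac{\bar F(K)}m},\label{l1a}\\
\esp\max_{0\le n\le K}\Big|\sum_{k=n+1}^K\log R_k\Big|&\le2\kappa_K+2\sqrt{\kappa_K}.\label{l1b}
\end{align}
\end{lemma}

\begin{proof}
Each $A_k$ is a sum of independent Bernoulli variables, with mean $\mu_k=m_kF(k)$. Hence
\begin{equation}\label{inv}
\esp\frac1{A_k+1}=\int_0^1\esp x^{A_k}dx\le\int_0^1e^{-\mu_k(1-x)}dx\le\frac1{\mu_k}.
\end{equation}
Expanding the square, we deduce
\begin{equation}\label{inv2}
\esp\frac{(A_k+1-\mu_k)^2}{A_k+1}\le(\mu_k+1)-2\mu_k+\mu_k=1 .
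\end{equation}
For $1\le k\le K$ put
$$\zeta_k=\frac{U_k}{(1-h_k)(A_k+1)},\qquad \gamma_k=\frac{h_k}{(1-h_k)(A_k+1)} .$$
The $\zeta_k$ are martingale differences. By \eqref{bin} and \eqref{inv}, $\esp\zeta_k^2\le\esp\gamma_k\le g_k/m_k$. Since $1-1/R_k=\zeta_k-\gamma_k$, the inequalities $1-1/x\le\log x\le x-1$ give
$$0\le\log R_k-\zeta_k+\gamma_k\le R_k-1-\zeta_k+\gamma_k .$$
The right side has mean at most $\esp\gamma_k$. So $\esp|\log R_k-\zeta_k|\le2g_k/m_k$. Together with Doob's $L^2$ inequality this proves \eqref{l1b}.

For $k=0$ we have $0\le R_0-1-\log R_0\le R_0+1/R_0-2$. The right side has mean at most $1/\mu_0=g_0/m$ by \eqref{inv}. Hence $\esp|\log R_0-(A_0/\mu_0-1)|\le2g_0/m$. These errors, for $0\le k\le K$, add up to at most $2\kappa_K$.

Next, the variables
$$\zeta_k-\frac{U_k}{m_kF(k-1)}=\frac{U_k}{1-h_k}\Big(\frac1{A_k+1}-\frac1{\mu_k}\Big)$$
are martingale differences. By \eqref{bin} and \eqref{inv2}, their second moments are at most $h_k/((1-h_k)\mu_k^2)=g_k/(m_k\mu_k)$. Their sum over $1\le k\le K$ thus has second moment at most $\kappa_K/(\delta m_K)$.

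Finally, by \eqref{tele},
$$\frac{A_0}{\mu_0}-1+\sum_{k=1}^K\frac{U_k}{m_kF(k-1)}=W_K-\sum_{k=K+1}^t\frac{U_k}{mF(k-1)} .$$
The last sum has second moment $\sum_{k>K}g_km_k/m^2\le\bar F(K)/(\delta^2m)$. This proves \eqref{l1a}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t1}}

$(i)$ Given $(Y_d)$, the counts $B_t,\dots,B_1$ are generated by the recursion
$$A_t=Y_0,\qquad B_k\sim\mathrm{Bin}(A_k,1-h_k),\qquad A_{k-1}=B_k+Y_{t-k+1}.$$
Add a fictitious fatal case on day $0$, with an independent delay $T^*\sim F$. Given $(Y_d)$ and $T^*\le t$, the counts $B_k^*=B_k+\ind\{T^*<k\}$ follow the same recursion, started from $Y_0+1$.

Multiply \eqref{shift} along a path $(B_t,\dots,B_{n+1})=(b_t,\dots,b_{n+1})$. This shows that the probability of the path, times $\prod_{k=n+1}^tR_k$, is the probability of the path $(b_t+1,\dots,b_{n+1}+1)$ for $B^*$. Sum over paths and use \eqref{prod} with $K=t$, where $\hat F(t)=1$. We obtain
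$$\esp\frac{F(n)}{\hat F(n)}=\prob\big(T^*\le t,\ B_k^*\ge1\text{ for all }n<k\le t\big).$$
This event occurs if $T^*=0$. It also occurs if $T^*=j\ge1$ and some case confirmed by day $t-j$ has delay $0$. Indeed, that case is counted in $B_k^*$ for $1\le k\le j$, and the fictitious case is counted for $k>j$. The probability that no such case exists is at most $e^{-F(0)m_j}$. Hence
$$0\le1-\esp\frac{F(n)}{\hat F(n)}\le\sum_{j\ge1}f_je^{-F(0)m_j}.$$
Now $\hat F(t-d)$ involves only cases confirmed before day $d$, so it is independent of $Y_d$. Thus $\esp\hat D=\sum_dc_dp_d\,\esp[F(t-d)/\hat F(t-d)]$, and $(i)$ follows.

\smallskip
\noindent$(ii)$ Take $\delta=F(0)$ and $x=\omega/\delta$. By $(i)$,
$$\esp|\hat D/m-1|\le2\,\esp(1-\hat D/m)_+\le2,$$
so we may assume $x<1/4$. By \eqref{prod}, $(\hat D+1)/m\ge F(L)\prod_{k=0}^LR_k$. Since $(1-yz)_+\le(1-y)+|\log z|$ for $0\le y\le1$ and $z>0$,
$$\Big(1-\frac{\hat D}m\Big)_+\le\frac1m+\bar F(L)+\Big|\sum_{k=0}^L\log R_k\Big| .$$
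By \eqref{facts} and \eqref{s}, $\kappa_L\le x^2$ and $\esp|W_L|\le x$. By \eqref{facts} and \eqref{l1a}, the right side therefore has mean at most $x^2+x+(x+2x^2+2x^{3/2})\le4x$.

\smallskip
\noindent$(iii)$ If $m\to\infty$, then $m_k\to\infty$ for each $k$. For any fixed positive value of $\omega$, the right side of \eqref{omega} then tends to $0$ by dominated convergence. So $\omega\to0$, and consistency follows from $(ii)$. Otherwise $m$ is bounded, and $\esp|CFR_*(t)-cfr(t)|\le2m/r_t\to0$. \qed

\subsubsection*{Proof of Theorem \ref{t2}}

\begin{lemma}\label{l2}
Assume \textbf{A1} and $\omega\to0$. Let $K^*=\max\{k:m_k\ge\omega^{-3/4}\}$. For $K=K^*$ we have $\kappa_K=o(\omega)$ and
$$\hat D/m-1=W_K-\bar F(K)+o_p(\omega).$$
If $\Lambda\to0$, the same holds for $K=L$.
\end{lemma}

\begin{proof}
In both cases $K\ge L$ and $m_K\ge\omega^{-3/4}$. By \eqref{facts}, $\bar F(K)\le\omega$ and $v_K\le\omega^2+\omega^{3/4}\bar F(L)\le2\omega^{7/4}$. So $\kappa_K=o(\omega)$, and the bound in \eqref{l1a} is $O(\omega^{5/4})$. The bound in \eqref{late} is at most $\omega^{1/4}$ for $K=K^*$, and at most $\Lambda$ for $K=L$. Thus \eqref{prod} gives
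$$\log\frac{\hat D+1}m=W_K+\log F(K)+o_p(\omega).$$
By Theorem \ref{t1}$(ii)$ and $1/m\le\omega^2$, the left side is $\hat D/m-1+O_p(\omega^2)$. Also $\log F(K)=-\bar F(K)+O(\omega^2)$.
\end{proof}

\noindent$(i)$ Take $K=L$. By \eqref{facts}, $\bar F(L)=o(\omega)$ and $v_L\sim\omega^2$. So $s_L\asymp\omega$ by \eqref{s}. By \eqref{psi}, either $|\psi_{d,i}|\le2\kappa_L$ or $|\psi_{d,i}|\le2a_T\ind\{T\le n\}$. Since $a_k\le\omega u_k/\delta$ and $m_k=1/(\omega u_k)$ for $k\le L$,
$$\sum_{d,i}\esp|\psi_{d,i}|^3\le2\kappa_Ls_L^2+8\sum_{k=1}^Lm_kf_ka_k^3\le2\kappa_Ls_L^2+8\delta^{-3}\omega^3\Lambda=o(s_L^3).$$
Lyapunov's theorem gives $W_L/s_L\convdist\itN(0,1)$, and Lemma \ref{l2} finishes the proof.

\smallskip
\noindent$(ii)$ Take $K=K^*$. By Theorem \ref{t1}$(ii)$, $\tau_t/(\omega\,cfr(t))$ is bounded. So every subsequence has a further subsequence on which this ratio tends to some $c\ge0$ and $\bar F(K)/\omega$ tends to some $b\ge0$. It suffices to show that $\Lambda\to0$ along the latter. By Lemma \ref{l2},
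$$\sum_{d,i}\psi_{d,i}/\omega\convdist\itN(b,c^2).$$
The $\psi_{d,i}$ are centered, and $\psi_{d,i}\ge-\kappa_K$ by \eqref{psi}. So $\esp|\psi_{d,i}|\le2\kappa_K=o(\omega)$, and the normal convergence criterion applies. For large $t$ we have $\psi_{d,i}>-\omega$, so
$$-\frac1\omega\sum_{d,i}\esp(\psi_{d,i};\psi_{d,i}>\omega)=\frac1\omega\sum_{d,i}\esp(\psi_{d,i};|\psi_{d,i}|\le\omega)\longrightarrow b .$$
The left side is nonpositive, so $b=0$. The criterion also gives $\sum\prob(\psi_{d,i}>\varepsilon\omega)\to0$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{ui}
\bar F(K)=o(\omega),\qquad\sum_{d,i}\esp(\psi_{d,i};\psi_{d,i}>\varepsilon\omega)=o(\omega).
\end{equation}

Let $t$ be so large that $1/m+\kappa_K<\varepsilon\omega$. If $k\le K$ and $u_k>2\varepsilon$, then $1/m_k>2\varepsilon\omega$, and in particular $k\ge1$. By \eqref{psi}, each of the $X_k$ cases observed with delay $k$ then has
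$$\psi_{d,i}\ge\frac1{m_k}-\frac1m-\kappa_K>\frac1{2m_k}>\varepsilon\omega .$$
As $\esp X_k=m_kf_k$, these cases contribute at least $f_k/2$ to the sum in \eqref{ui}. The two parts of \eqref{ui} now give $\sum_{k:u_k>2\varepsilon}f_k=o(\omega)$. Hence $\Lambda\le2\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

\smallskip
\noindent$(iii)$ By \eqref{late}, with probability tending to $1$ we have $X_k=0$ for all $k>L$. On this event $\hat F(n)=1$ for $n\ge L$. With \eqref{prod}, \eqref{l1b} and $F(L)\to1$, this gives
\begin{equation}\label{unif}
\max_{0\le n\le t}|\hat F(n)/F(n)-1|\convprob0 .
\end{equation}
Let $\tilde m_k=\sum_{d\le t-k}Y_d/F(t-d)$. Its terms are independent, with means $c_dp_d$ and variances at most $c_dp_d/\delta$. Apply the Hájek--Rényi inequality, grouping the days $d\le t-L$ into one term:
$$\prob\Big(\max_{k\le L}\Big|\frac{\tilde m_k}{m_k}-1\Big|\ge\varepsilon\Big)
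\le\frac1{\delta\varepsilon^2}\Big(\frac1{m_L}+\sum_{k<L}\frac{m_k-m_{k+1}}{m_k^2}\Big)\le\frac{2\omega}{\delta\varepsilon^2}.$$
By \eqref{tele}, \eqref{unif} and $m_L\to\infty$, it follows that $\max_{k\le L}|\hat m_k/m_k-1|\convprob0$.

Consequently the second sum in \eqref{sigmahat}, divided by $m^2$, equals
$$\sum_{k=1}^L\frac{X_k}{m_k^2F(k)F(k-1)}\Big[\Big(1-\frac{m_k}m\Big)^2+o_p(1)\Big]$$
with probability tending to $1$, where the $o_p(1)$ is uniform in $k$. Without the bracket, this sum has mean at most $\kappa_L=O(\omega^2)$. So the $o_p(1)$ terms contribute $o_p(\omega^2)$. The rest is a sum over independent cases with mean $s_L^2-\var(Q)$. Its variance is at most $\delta^{-4}\sum_{k\le L}f_k/m_k^3\le\delta^{-4}\omega^4\Lambda$. So the display equals $s_L^2-\var(Q)+o_p(\omega^2)$.

For the first sum in \eqref{sigmahat}, note that $\esp Z_d=\var(Y_d)+\ind\{c_d=1\}p_d^2F(t-d)^2$. Also $Z_d$ is a $1$-Lipschitz function of $Y_d\in\{0,\dots,c_d\}$, so $\var(Z_d)\le\var(Y_d)\le c_dp_d$. Thus $\sum_dZ_d/F(t-d)^2$ has variance at most $m/\delta^4$ and mean
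$$m^2\var(Q)+\sum_{d:c_d=1}p_d^2\le m/\delta .$$
By \eqref{unif}, the first sum in \eqref{sigmahat} differs from this mean by $o_p(m)$, which is $o_p(m^2\omega^2)$. Add the two sums and divide by $r_t^2\sigma^2=m^2s_L^2\asymp m^2\omega^2$. \qed

\subsubsection*{Proof of Theorem \ref{t3}}

$(i)$ Put $f_k'=f_k(1-\eta u_k)/(1-\eta\omega)$. These masses sum to $1$ by \eqref{omega}, and $F'\ge F$ because $u_k$ is nondecreasing. Note that $p_d'f_k'=p_df_k(1-\eta u_k)$. For a case of day $d$, with $n=t-d$, the chi-square divergence between the two laws of its observed outcome is
$$\eta^2p_d\sum_{k\le n}f_ku_k^2+\frac{\eta^2\big(p_d\sum_{k\le n}f_ku_k\big)^2}{1-p_dF(n)}\le\frac{\eta^2p_d}{1-S}\sum_{k\le n}f_ku_k^2,$$
by the Cauchy--Schwarz inequality. Sum over cases and use $m_ku_k\le1/\omega$. The Kullback--Leibler divergence between the laws of the data is then at most
$$\frac{\eta^2}{1-S}\sum_km_kf_ku_k^2\le\frac{\eta^2}{1-S}\le\frac12 .$$
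By Pinsker's inequality, their total variation distance is at most $1/2$. The two targets differ by $\eta\omega\,cfr(t)$. So the two probabilities of missing by at least half this amount add up to at least $1/2$.

\smallskip
\noindent$(ii)$ Let $(p,F)\in\mathcal P$ and $x=\omega_G/I$. Since $m_k\ge Ir_{t-k}$ and $F\ge G$,
$$\sum_kf_k\min\Big\{1,\frac1{xm_k}\Big\}\le\sum_kf_k\min\Big\{1,\frac1{\omega_Gr_{t-k}}\Big\}\le\omega_G\le x .$$
So $\omega\le x$, and Theorem \ref{t1}$(ii)$ gives the upper bound. For the lower bound apply $(i)$ with $p_d\equiv S$ and $F=G$. There $\omega\ge\omega_G$, because $m_k\le r_{t-k}$. The alternative lies in $\mathcal P$ and has a smaller case fatality rate. So under one of the two parameters the relative error is at least $\eta\omega_G/2$ with probability at least $1/4$.

\smallskip
\noindent$(iii)$ Take $K=\max\{k:u_k\le\sqrt\Lambda\}$ and $s=s_K$. For large $t$ we have $0\le K\le L$, and
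$$\var(W_L-W_K)=s_L^2-s^2\le\delta^{-2}\omega\sum_{k>K}f_ku_k\le\delta^{-2}\omega^2\sqrt\Lambda .$$
So $s\sim s_L\asymp\omega$. By the proof of Theorem \ref{t2}$(i)$,
\begin{equation}\label{central}
\frac{CFR_*(t)-cfr(t)}\sigma=\frac{W_K}s+o_p(1),\qquad\frac{W_K}s\convdist\itN(0,1).
\end{equation}

On the event $\{T_{d,i}=j\le t-d\}$ we have $\psi_{d,i}=\alpha_d+\beta_j$, where
$$\alpha_d=\frac1m\Big(\frac1{F(t-d)}-p_d\Big)+\sum_{k>t-d}a_kh_k,\qquad\beta_j=a_j-\sum_{k\ge j}a_kh_k .$$
Here $|\alpha_d|\le\kappa_K=O(s^2)$ and $a_j\le\omega\sqrt\Lambda/\delta$. So $\beta_j$ and $\psi_{d,i}$ are uniformly $o(s)$. Exchanging the order of summation gives
$$\sum_jf_j\beta_j=0,\qquad\sum_jf_j|\beta_j|\le2\kappa_K,\qquad\frac1m\sum_dc_dp_d\alpha_d=s^2 .$$
Let $H_\theta=\sum_jf_je^{\theta\beta_j/s}$. The first two relations give $H_\theta=1+O(s^{-2}\sum_jf_j\beta_j^2)=1+o(s)$. Define
$$f_j^\theta=f_je^{\theta\beta_j/s}/H_\theta,\qquad p_d^\theta=H_\theta\,p_de^{\theta\alpha_d/s}.$$
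The multiplying factors tend uniformly to $1$, and $p_d^\theta<1$ for large $t$ by \textbf{A3}. The third relation gives $cfr^\theta(t)/cfr(t)=1+\theta s+o(s)$. That is,
\begin{equation}\label{target}
(cfr^\theta(t)-cfr(t))/\sigma\longrightarrow\theta .
\end{equation}

Consider one case and drop its indices. Write the likelihood ratio of its observed outcome as $1+y$, with $y=\theta\psi/s+\chi$. Then $\esp\chi=0$. On $\{T\le n\}$ the ratio is $e^{\theta\psi/s}$, so there $|\chi|\le\varepsilon_t|\psi|/s$, where $\varepsilon_t\to0$ does not depend on the case. On $\{T>n\}$, which has probability at least $1-S$, $\chi$ is the constant $-\esp(\chi;T\le n)/\prob(T>n)$. Hence $y$ is uniformly $o(1)$, and
$$\esp\chi^2\le\frac{\varepsilon_t^2\,\esp\psi^2}{(1-S)s^2}.$$
Summing over cases, $\sum y=\theta W_K/s+o_p(1)$ and $\sum\esp y^2\to\theta^2$. Also $\var(\sum y^2)\le\sum\esp y^4\to0$. The log likelihood ratio of the data is therefore
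$$\sum\log(1+y)=\theta W_K/s-\theta^2/2+o_p(1).$$
With \eqref{target}, the local asymptotic minimax bound gives the inequality. By \eqref{central}, \eqref{target} and Le Cam's third lemma, $(CFR_*(t)-cfr^\theta(t))/\sigma\convdist\itN(0,1)$ under each $\theta$. Since $\ell$ is bounded and continuous almost everywhere, equality holds for $CFR_*(t)$. \qed

\subsubsection*{Proof of Corollary \ref{cor}}

In all parts $\omega\to0$, by Theorem \ref{t1}$(iii)$.

\smallskip
\noindent$(i)$ Since $f_ku_k\le\omega$, we have $\Lambda\le\max_{f_k>0}u_k\le\omega/\min_{f_k>0}f_k\to0$.

\smallskip
\noindent$(ii)$ Let $t_0$ be the first day with $M(t_0)>0$. All but finitely many ratios $M(j+1)/M(j)$ are at most $e^\lambda$. So there is a constant $C$ with $m/m_k\le Ce^{\lambda k}$ for $k\le t-t_0$. In particular $m=O(e^{\lambda t})$, whence $\bar F(t-t_0)=O(e^{-\lambda t})=O(1/m)=O(\omega^2)$.

By \eqref{facts}, $u_k/\omega\le m/m_k\le Ce^{\lambda k}$ for $k\le t-t_0$. So $u_k\to0$ for each $k$, and $L\to\infty$. Dominated convergence gives
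$$\Lambda\le C\sum_kf_ke^{\lambda k}u_k+\bar F(t-t_0)/\omega\longrightarrow0 .$$
The left side of the stated limit equals $\sum_{k=1}^Lg_k(m/m_k-2+m_k/m)$. Since $m/m_k\to e^{\rho k}$ and $L\le t-t_0$, dominated convergence applies again.

\smallskip
\noindent$(iii)$ Since $m_L\ge1/\omega\to\infty$, we have $t-L\to\infty$. So $m_L\asymp m_{L+1}<1/\omega$. It follows that $\omega\asymp e^{\rho L}/m$, and that $u_k\asymp e^{-\rho(L-k)}$ for $k\le L$. As $m^{-1/2}\le\omega\le1$, we get $L\asymp\log m$. Using $\bar F(L)\asymp e^{-\lambda L}$,
$$\omega^2\asymp\frac1m\sum_{k\le L}e^{(\rho-\lambda)k},\qquad
\Lambda\asymp e^{-\rho L}\,\frac{\sum_{k\le L}e^{(2\rho-\lambda)k}}{\sum_{k\le L}e^{(\rho-\lambda)k}} .$$
If $\rho<\lambda$, then $\omega^2\asymp1/m$ and $\Lambda\to0$. If $\rho=\lambda$, then $\omega^2\asymp L/m$ and $\Lambda\asymp1/L$. If $\rho>\lambda$, then $\Lambda\asymp1$, and comparing the two expressions for $\omega$ gives $e^{(\rho+\lambda)L}\asymp m$. This yields the stated order.

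\smallskip
\noindent$(iv)$ By $(iii)$ and the choice of $k_t$, $1/m_{k_t}\asymp f_{k_t}\asymp\omega$. Hence $K^*-k_t\to\infty$ and $\bar F(K^*)=o(\omega)$. Also $Q=O_p(m^{-1/2})=o_p(\omega)$. By Lemma \ref{l2} it remains to study $\sum_{k=1}^{K^*}m_{k_t}a_kU_k$.

The terms are centered and uncorrelated. The term with $k=k_t+j$ has variance $O(e^{(\rho-\lambda)j})$ and absolute mean $O(e^{-\lambda j})$, uniformly in $t$ and $j$. So the terms with $|j|>j_0$ have a sum that tends to $0$ in $L^1$ as $j_0\to\infty$, uniformly in $t$. The same bounds hold for the limiting series.

For fixed $j$ we have $m_{k_t}a_k\to e^{\rho j}$. Also $h_kA_k\convprob\mu e^{-(\rho+\lambda)j}$, since its mean is $m_kf_k$ and its variance is at most $h_km_kf_k\to0$. Each case contributes to at most one of the counts $X_{k_t+j}$, $|j|\le j_0$, and does so with a probability that tends uniformly to $0$. By the Poisson limit theorem, these counts converge jointly to $(N_j)_{|j|\le j_0}$. \qed

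\end{document}
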